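# Hidden Separable Subsets and the Limits of Efficient Private Large-Margin Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the error of a private large-margin classifier must depend on its privacy budget. On data with margin $\gamma$, Wang, Zhu and Wang (2025) obtain $\tilde O(1/(\gamma^2\mu))$ training mistakes in polynomial time under $\mu$-Gaussian differential privacy. Under $(\varepsilon,\delta)$-privacy this becomes $\tilde O(\sqrt{\log(1/\delta)}/(\gamma^2\varepsilon))$. We prove that both bounds are nearly optimal for polynomial-time learners that output a halfspace, unless NP has randomized quasi-polynomial algorithms. The lower bounds cover $1\le\mu\ll1/\gamma$ and $\max\{1,\varepsilon\}\ll\log(1/\delta)\le1/\gamma^2$. The obstacle is computational: with unlimited time, the optimal bounds are $\tilde\Theta(1/(\gamma^2\mu^2))$ and $\tilde\Theta(1/(\gamma^2\varepsilon))$. The condition $\varepsilon\ll\log(1/\delta)$ cannot be dropped, since we also give an efficient learner that attains the optimal rate for large $\varepsilon$.

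## 1 Introduction

We consider differentially private (DP) learning of halfspaces with a margin. Wang, Zhu and Wang [WZW25] give an efficient learner that adapts to every separable subset of the data. If deleting a set $S_{\rm out}$ leaves margin $\gamma$, it makes
$$\tilde O\Big(\frac1{\gamma^2\mu}+\frac{|S_{\rm out}|}{\gamma}\Big)$$
training mistakes, where $\mu$ is its Gaussian DP (GDP) budget. Their $(\varepsilon,\delta)$ guarantee takes $\mu=\varepsilon/\sqrt{8\log(1/\delta)}$, for $\varepsilon<8\log(1/\delta)$.

The first term has two features typical of Gaussian noise. It grows as $\sqrt{\log(1/\delta)}$, and it decays only as $1/\mu$ when privacy is relaxed. The exponential mechanism does better on both counts, but takes exponential time. On separable data there is no evident reason why that time is needed, since linear programming finds a perfect classifier. This suggests a question:

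*Can an efficient learner use its privacy budget better than Gaussian noise does, at least when there are no outliers?*

Over most of the parameter range, it cannot do so by any polynomial factor.

**Table 1.** Training mistakes on data with margin $\gamma$, where $L=\log(1/\delta)$. We omit logarithms of $n$ and the slack $\omega$ of Section 3.

| Privacy | [WZW25] | Best in polynomial time | Best in unlimited time (Thm. 4.2) |
|---|---|---|---|
| GDP, $1\le\mu\ll\frac1\gamma$ | $\frac1{\gamma^2\mu}$ | $\frac1{\gamma^2\mu}$ (Thm. 4.1) | $\frac1{\gamma^2\mu^2}$ |
| $\max\{1,\varepsilon\}\ll L\le\frac1{\gamma^2}$ | $\frac{\sqrt L}{\gamma^2\varepsilon}$ | $\frac{\sqrt L}{\gamma^2\varepsilon}$ (Thm. 4.1) | $\frac1{\gamma^2\varepsilon}$ |
| $\frac1\gamma\ll\varepsilon=5L\ll\frac1{\gamma^2}$ | $\frac1{\gamma^2\sqrt\varepsilon}$ | $\frac1{\gamma^2\varepsilon}$ (Thm. 4.3) | $\frac1{\gamma^2\varepsilon}$ |

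### 1.1 Our Contribution

**Matching lower bounds for Gaussian and approximate DP.** From a Boolean formula we build a separable dataset that contains a random secret. If the formula is unsatisfiable, every accurate halfspace reveals the secret. If it is satisfiable, deleting a small hidden set of points hides the secret, so a private learner cannot reveal it. Running the learner therefore decides satisfiability.

**The low-privacy regime.** We determine the statistically optimal training error up to $\varepsilon\approx1/\gamma^2$. For $\varepsilon\gtrsim\log(1/\delta)+\log(n)/\gamma$, we attain it efficiently by deleting influential points. This improves the bound of [WZW25] on separable data by a factor of $\sqrt\varepsilon$.

### 1.2 Related Work

**Private large-margin learning.** Nguyen, Ullman and Zakynthinou [NUZ20] give an efficient approximate-DP learner and an exponential-time pure-DP learner. They also prove an $\Omega(1/(\gamma^2\varepsilon))$ sample lower bound for pure DP. Bassily, Mohri and Suresh [BMS22] treat the agnostic case. For releasing marginals, a factor $\sqrt{\log(1/\delta)}$ is statistically necessary [SU16]. Like that work, we use repeated records and group privacy, but here the factor is needed only by efficient algorithms.

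**Computational lower bounds.** Hardness of agnostic proper learning [DKM19] does not apply to separable data. Bun and Zhandry [BZ16] obtain hardness of private learning for a cryptographic concept class. Georgiev and Hopkins [GH22] use group privacy to derive computational gaps at very high success probability. Our bounds hold at success probability $2/3$ and need only worst-case assumptions.

**Sparse vectors in subspaces.** Hair and Sahai [HS26] prove that the sparsest vector in a subspace of $\mathbb R^D$ is NP-hard to approximate within $D^{1-\nu}$. They use the signed tables of [DKRS03], with projections that keep most labels distinct. Their theorem counts nonzero entries, whereas a margin requires control of magnitudes. Bhattiprolu [Bha26] treats an analytic notion of sparsity, with a subpolynomial gap. We prove the version we need (Lemma 5.1) from the same two ingredients as [HS26]. We also use the link between lossless expansion and $\ell_1$ norms [BGIKS08], and Massey's link between sparse codewords and secret sharing [Mas93].

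## 2 Preliminary

**Symbols and notation.** We write $\|\cdot\|$ for the Euclidean norm, and logarithms are natural. The notation $\tilde O$ hides powers of $\log n$, but never a dependence on $\delta$. A dataset $S$ consists of $n$ pairs $(\mathbf x_i,y_i)$ with $\|\mathbf x_i\|\le1$ and $y_i\in\{\pm1\}$. It has *margin* $\gamma$ if some unit vector $\mathbf w$ satisfies $y_i\langle\mathbf w,\mathbf x_i\rangle\ge\gamma$ for all $i$.

**Differential privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(S)\in O]\le e^\varepsilon\Pr[\mathcal M(S')\in O]+\delta\tag{1}$$
for all events $O$ and all $S,S'$ that differ in one record. It is $\mu$-GDP if these two output laws are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ [DRS22]. We use three standard facts.

- $\mu$-GDP implies $\big(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\,\delta\big)$-DP.
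- For datasets differing in $g$ records, $\mu$ becomes $g\mu$, and $(\varepsilon,\delta)$ becomes $(g\varepsilon,\,ge^{g\varepsilon}\delta)$.
- $(\varepsilon,0)$-DP implies $\mu$-GDP when $\Phi(-\mu/2)\le1/(1+e^\varepsilon)$, where $\Phi$ is the normal distribution function. This holds for $\varepsilon=\mu^2/8$.

**Discrete Gaussians.** The law $\rho(x)\propto e^{-x^2/2\sigma^2}$ on a grid $q^{-1}\mathbb Z$ is $\sigma$-subgaussian and can be sampled exactly in expected polynomial time [CKS20]. For a shift $v$ in the grid, completing the square gives
$$\sum_x\rho(x+v)^2/\rho(x)=e^{v^2/\sigma^2}.\tag{2}$$

## 3 Settings

**Loss function.** A record is a *mistake* for $\mathbf w$ if $y_i\langle\mathbf w,\mathbf x_i\rangle\le0$. Ties must count, or else $\mathbf w=0$ would be perfect.

**Problem setup.** A learner receives $S$ and $\gamma$ and outputs a vector $\mathbf w$. It must be private on all datasets. It has *mistake bound* $E$ if, on every dataset with margin $\gamma$, it makes at most $E$ mistakes with probability at least $2/3$. It is *efficient* if it runs in time polynomial in $1/\gamma$ and the input length. Our hard datasets have rational entries. Our upper bounds use real Gaussian noise, as is customary.

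**Assumptions.** The lower bound loses a slack factor $\omega=\omega(\gamma)$. Either of the following choices may be used.

- Assume 3SAT has no randomized algorithm running in time $2^{\mathrm{polylog}\,N}$. Take $\omega=\gamma^{-\nu}$ for any fixed $\nu>0$.
- Assume it has none running in time $2^{N^{o(1)}}$. Take $\omega=\exp\big((\log\log\frac1\gamma)^5\big)$.

## 4 Main Result

**Theorem 4.1 (Efficient learners).** *Let $n\le\gamma^{-O(1)}$ and the privacy parameters be efficiently computable functions of $\gamma$, and let $L=\log(1/\delta)$. Under either assumption, no efficient learner achieves either of the following for all sufficiently small $\gamma$.*

1. *$\mu$-GDP and mistake bound $\dfrac1{\omega\gamma^2\mu}$, where $1\le\mu\le\dfrac1{\omega\gamma}$ and $n\ge\gamma^{-2}$.*
2. *$(\varepsilon,\delta)$-DP and mistake bound $\dfrac{\sqrt L}{\omega\gamma^2\varepsilon}$, where $\omega\max\{1,\varepsilon\}\le L\le\gamma^{-2}$, $\delta\le\varepsilon^2$, and $n\ge\gamma^{-2}\max\{1,\sqrt L/\varepsilon\}$.*

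*The same holds if "mistake bound $E$" is replaced by "population risk at most $E/n$ with probability $2/3$, on every distribution with margin $\gamma$".*

Both training bounds match [WZW25, Lemma 6.3] up to $\omega$ and logarithms of $n$. They hold although the margin is known and $S_{\rm out}$ is empty. The next theorem shows that unlimited computation does better.

**Theorem 4.2 (Unrestricted learners).** *There is a constant $c>0$ such that the following holds. Let $\gamma\le c$, $\varepsilon\le c/\gamma^2$, $\delta\le\min\{\varepsilon,1\}/30$, and $n\ge1/(\gamma^2\min\{\varepsilon,1\})$. The best mistake bound of an $(\varepsilon,\delta)$-DP learner lies between $\Omega(1/(\gamma^2\varepsilon))$ and $O(\log n/(\gamma^2\varepsilon))$. For $\mu$-GDP with $1\le\mu\le c/\gamma$, the same holds with $\mu^2$ in place of $\varepsilon$.*

**Theorem 4.3 (An efficient improvement).** *Let $0<\delta\le0.1$ and $\varepsilon\ge4\log(4/\delta)$. Algorithm 2 is efficient and $(\varepsilon,\delta)$-DP, and it does not use $\gamma$. On any dataset with margin $\gamma\ge8\log(10n)/\varepsilon$, it makes at most $8\log(10n)/(\gamma^2\varepsilon)$ mistakes with probability at least $0.85$.*

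Together these results give an abrupt transition. Take $\varepsilon=\gamma^{-3/2}$. At $\log(1/\delta)=\varepsilon/5$, an efficient learner makes $\tilde O(\gamma^{-1/2})$ mistakes. At $\log(1/\delta)=\varepsilon^{1.01}$, efficient learners need $\gamma^{-5/4}$, although the statistical optimum has not changed.

## 5 Algorithms

The lower bound is an algorithm for 3SAT that calls the learner once.

### 5.1 Base Problem: Sparse or Spread Subspaces

**Lemma 5.1.** *There is a constant $c_1$ with the following property. Let $\psi$ be a 3-CNF formula with at most $N$ variables and $N$ clauses, where $N$ is large. Let $K\ge1$ and $Q\ge2^{c_1\log^4N}$ be integers. In deterministic time $\mathrm{poly}(Q,K)$, one can construct an integer matrix with kernel $V\subseteq\mathbb R^D$, where $D\le QK$, such that:*

- *If $\psi$ is satisfiable, $V$ contains the indicator vector of a nonempty set $T$ with $|T|\le Q$.*
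- *Otherwise, every $\mathbf f\in V$ and every $J\subseteq[D]$ with $|J|\le K$ satisfy*
$$\|\mathbf f\|_1\le Q\sum_{a\notin J}|f_a|.\tag{3}$$

The proof is in Appendix B.

### 5.2 Construction of the Main Reduction

Fix $Q$ as in Lemma 5.1 with $Q\ge\log(1/\gamma)$. We may assume that $Q$ exceeds any given absolute constant. Fix integers $t\ge1$ and $K$ with
$$Q^2\le K\le\frac1{Q^9\gamma},\qquad n\ge\frac{\max\{1,t/K\}}{\gamma^2},\tag{4}$$
and set
$$k=K^2,\qquad\tau=\frac1{2Q^2K},\qquad m=\Big\lfloor\frac1{(2Q^8K\gamma)^2}\Big\rfloor,\qquad\lambda=\frac{K^2}{256Q^2}.$$

The dataset has $m$ blocks on disjoint coordinates. Within a block, write the classifier as $\mathbf w=(w_0,\mathbf u,\mathbf h)\in\mathbb R\times\mathbb R^D\times\mathbb R^k$. All labels are $+1$. We describe a point $\mathbf x$ by the linear form $\mathbf w\mapsto\langle\mathbf w,\mathbf x\rangle$.

**Algorithm 1: Deciding $\psi$ with a learner $\mathcal M$.**

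1. Construct $V$. Find the vector $\mathbf p\in V$ of least norm whose entries sum to $1$. If there is none, or if $\|\mathbf p\|>1$, answer "unsatisfiable".
2. Let $P$ be the orthogonal projector onto $V_0=\{\mathbf f\in V:\sum_af_a=0\}$. Let $q$ be $Q!$ times a common denominator of $\mathbf p$. Draw $Qk$ independent uniform vectors $\mathbf r_j\in\{\pm1\}^k$.
3. Independently for each block, draw a uniform *secret* $\mathbf s\in\{\pm1\}^k$. Also draw a $D\times k$ matrix $G$ of independent discrete Gaussians on $q^{-1}\mathbb Z$ with parameter $8Q$. Define
$$Y=\frac{\mathbf p\mathbf s^\top+PG}{K},\qquad F(\mathbf w)=Y\mathbf h+P\mathbf u-w_0\mathbf p.$$
   The block contains two kinds of points:
   - *Shares:* $t$ copies of each form $\tau w_0\pm F(\mathbf w)_a$, for $a\in[D]$.
   - *Guards:* $\lceil t/K\rceil$ copies of each form $(Qw_0-\langle\mathbf r_j,\mathbf h\rangle)/K$.
4. Divide all points by $Q^3$, and replace any point outside the unit ball by $0$. Pad to size $n$ with copies of one guard. Call the result $S$.
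5. Run $\mathcal M(S)$. Call a block *exposed* if its part of the output satisfies
$$\langle\mathbf s,\mathbf h\rangle>K\|\mathbf h\|/(4Q).$$
   Answer "unsatisfiable" if at least half of the blocks are exposed, and "satisfiable" otherwise.

Before padding there are at most $m(3QKt+QK^2)\le n$ points, by (4). For the population statement, Step 5 instead gives $\mathcal M$ a sample of $n$ independent uniform draws from $S$. Population risk $E/n$ then means $E$ mistakes on $S$.

## 6 Proof Sketch

We state three lemmas and deduce Theorem 4.1 from them. Their complete proofs are in Appendix A.

### 6.1 Separability, Accuracy and Privacy

**Lemma 6.1 (Separability).** *If Step 1 does not stop, then with probability at least $0.98$ all of the following hold:*

- *Step 4 replaces no point by $0$.*
- *$S$ has margin $\gamma$.*
- *Every $\mathbf h\in\mathbb R^k$ has $\langle\mathbf r_j,\mathbf h\rangle\ge\|\mathbf h\|/2$ for at least $k$ indices $j$.*

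**Lemma 6.2 (Accuracy exposes the secret).** *Suppose $\psi$ is unsatisfiable and the event of Lemma 6.1 holds. Then every block with fewer than $tK$ mistakes is exposed.*

**Lemma 6.3 (Privacy hides the secret).** *Suppose $\psi$ is satisfiable. Suppose also that $\mathcal M$ satisfies (1) with parameters $(\lambda,0.01)$ for datasets differing in at most $Q^2t$ records. Then Step 1 does not stop, and each block is exposed with probability at most $0.03$.*

In the satisfiable case, let $\mathbf e$ be the uniform probability vector on $T$. The classifier $(1,\mathbf p-\mathbf e,0)$ has $F=-\mathbf e$, so it errs only on shares indexed by $T$ and uses no secret. The remaining points form the hidden separable subset. An inefficient private learner can find this subset and fit it.

### 6.2 Proof of Theorem 4.1

Suppose $\mathcal M$ meets the privacy condition of Lemma 6.3 and has mistake bound
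$$E\le\frac{t}{Q^{17}K\gamma^2}.\tag{5}$$
Since $m\ge1/(8Q^{16}K^2\gamma^2)$, we have $E<mtK/2$. Whenever the learner succeeds, more than half of the blocks have fewer than $tK$ mistakes.

By Lemmas 6.1 and 6.2, an unsatisfiable formula is therefore recognized with probability at least $0.64$. By Lemma 6.3 and Markov's inequality, a satisfiable formula is misjudged with probability at most $0.06$. So Algorithm 1 decides 3SAT with bounded error in time $\gamma^{-O(1)}$.

It remains to choose parameters. Put $Q=\lfloor\omega^{1/31}\rfloor$, and let $1/\gamma$ be the least power of two for which $Q\ge2^{c_1\log^4N}$. Then $Q\ge\log(1/\gamma)$ for large $N$. The two choices of $\omega$ give $1/\gamma=2^{O(\log^4N)}$ and $1/\gamma=2^{N^{o(1)}}$, respectively. Each running time contradicts the corresponding assumption, once we choose $t$ and $K$ as follows.

**Gaussian DP.** Take $t=1$ and $K=\lceil16Q^3\mu\rceil\le Q^4\mu$. Conditions (4) and (5) hold because $\omega\ge Q^{31}$. Groups of size $Q^2$ are protected by $Q^2\mu$-GDP. This implies (1) with parameters $(Q^4\mu^2,0.01)$, and $Q^4\mu^2\le\lambda$.

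**Approximate DP.** Take $K=\lfloor\sqrt L/Q^9\rfloor$ and $t=\lfloor\lambda/(Q^2\varepsilon)\rfloor$. Since $L\ge Q^{31}\max\{1,\varepsilon\}$, we have $K\ge Q^2$, $t\ge1$, and
$$\frac{\sqrt L}{Q^{14}\varepsilon}\le\frac tK\le\frac{\sqrt L}{\varepsilon}.$$
Together with $L\le\gamma^{-2}$, this gives (4) and (5). For $g=Q^2t$ we have $g\varepsilon\le\lambda\le L/8$. Using $\delta\le\varepsilon^2$,
$$ge^{g\varepsilon}\delta\le\lambda e^\lambda\sqrt\delta=\lambda e^{\lambda-L/2}\le0.01.$$
So the privacy condition holds in this case too. ∎

## 7 Improving on Gaussian Accounting

We now prove Theorem 4.3. The algorithm perturbs a support vector machine, as in [CMS11], after deleting points to enlarge the margin, as in the experiments of [WZW25].

Let $\theta=\varepsilon/(8\log(10n))$ and $\sigma^2=1/(2\log(10n))$. For $I\subseteq[n]$, let $\mathbf v(I)$ be the shortest vector with $y_i\langle\mathbf v,\mathbf x_i\rangle\ge1$ for all $i\in I$. If no such vector has norm at most $\theta$, put $\mathbf v(I)=0$.

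**Algorithm 2: Delete and perturb.** Choose a center by one of three rules, and output it plus $\mathcal N(0,\sigma^2\mathbf I)$ noise.

1. With probability $\delta/4$, use $0$.
2. With probability $\delta/4$, draw $\lfloor\theta\rfloor+1$ uniform indices with replacement. Use $\mathbf v(I)$, where $I$ is the set of indices not drawn.
3. Otherwise, start from $I=[n]$. While some $i\in I$ has $\|\mathbf v(I\setminus\{i\})\|^2\le\|\mathbf v(I)\|^2-\theta$, delete the first such $i$. Use $\mathbf v(I)$.

*Proof of Theorem 4.3.* **Accuracy.** If $S$ has margin $\gamma\ge1/\theta$, Rule 3 deletes at most $1/(\gamma^2\theta)$ points. The noise causes a mistake on a retained point with total probability at most $ne^{-1/2\sigma^2}=0.1$. The other two rules are used with probability at most $0.05$.

**Privacy.** If $\theta<1$, every center is $0$, so assume $\theta\ge1$. Let $S$ and $S'$ differ at index $i$, and let $I$ be the final set of Rule 3 on $S$. That rule makes at most $\theta$ deletions, since the squared norm starts at $\theta^2$ or less.

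If $\mathbf v([n])=0$, put $\mathbf v'=0$. Otherwise put $\mathbf v'=\mathbf v(I\setminus\{i\})$, which is the shortest point of a convex set containing $\mathbf v(I)$. In both cases,
$$\|\mathbf v(I)-\mathbf v'\|^2\le\|\mathbf v(I)\|^2-\|\mathbf v'\|^2\le\theta=\sigma^2\varepsilon/4.$$
The Gaussians $\Gamma$ and $\Gamma'$ centered at $\mathbf v(I)$ and $\mathbf v'$ thus satisfy the GDP condition with $\mu=\sqrt\varepsilon/2$. Hence they satisfy (1) with parameters $(\varepsilon/2,\delta/2)$.

On input $S'$, Rule 1 or Rule 2 selects $\mathbf v'$ with probability at least $(\delta/4)n^{-2\theta}\ge e^{-\varepsilon/2}$. Therefore
$$\Pr[\mathcal M(S)\in O]\le\tfrac\delta2+\Gamma(O)\le\delta+e^{\varepsilon/2}\Gamma'(O)\le\delta+e^\varepsilon\Pr[\mathcal M(S')\in O].\qquad∎$$

## 8 Discussion

### 8.1 Scope

Theorem 4.1 concerns learners that output a halfspace, which is the setting of [WZW25]. It separates efficient from unrestricted learners once $\mu$ or $\sqrt{\log(1/\delta)}$ is well above $\omega\log n$. Under the second assumption, this includes $\varepsilon=1$ with $\log(1/\delta)=\exp((\log\log n)^6)$. It gives no separation for constant $\varepsilon$ and inverse-polynomial $\delta$.

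### 8.2 Further Improvements and Future Directions

We do not know whether the population lower bound extends to improper learners. One range of parameters also falls between Theorems 4.1 and 4.3.

**Question 8.1.** For $\log(1/\delta)\lesssim\varepsilon\ll1/\gamma$, can an efficient $(\varepsilon,\delta)$-DP learner achieve mistake bound $\tilde O(1/(\gamma^2\varepsilon))$?

## A Proofs for the Reduction

### A.1 Proof of Lemma 6.1

For a unit vector $\mathbf h$ and a uniform sign vector $\mathbf r$, the variable $\langle\mathbf r,\mathbf h\rangle$ is symmetric, with second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, it is at least $1/2$ with probability at least $3/32$. Affine halfspaces in $\mathbb R^k$ have VC dimension $k+1$. Uniform convergence over the $Qk$ samples gives the third claim with probability at least $0.99$.

Each entry of $PG$ and of $G\mathbf s/K$ is $8Q$-subgaussian, and each $\langle\mathbf r_j,\mathbf s\rangle/K$ is $1$-subgaussian. Since $D\le k$, there are at most $3mk^2\le\gamma^{-4}\le e^{4Q}$ such variables over all blocks. With probability at least $0.99$, all of the former have magnitude at most $8Q^2$, and all of the latter are at most $Q-1$.

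On this event each row of $Y$ has norm at most $1+8Q^2$. Every point therefore has norm at most $Q^3$ before scaling, and none is replaced.

In each block take $\mathbf w^*=(1,\,-G\mathbf s/k,\,\mathbf s/K)$. Then $F(\mathbf w^*)=0$ and
$$\|\mathbf w^*\|\le2+8Q^2\sqrt D/K\le Q^3.$$
Before scaling, every share has value $\tau$, and every guard has value at least $1/K\ge\tau$. The concatenation of these vectors over all blocks has margin at least $\tau/(Q^6\sqrt m)\ge\gamma$. ∎

### A.2 Proof of Lemma 6.2

Let $J$ contain the indices $a$ for which either share is a mistake. Then $|J|<K$. Applying (3) to $\mathbf p\ne0$ shows that $J\ne[D]$. Every $a\notin J$ has $|F(\mathbf w)_a|<\tau w_0$, so $w_0>0$.

The vector $F(\mathbf w)$ lies in $V$, and its entries sum to $\langle\mathbf s,\mathbf h\rangle/K-w_0$. By (3),
$$\big|\langle\mathbf s,\mathbf h\rangle/K-w_0\big|\le\|F(\mathbf w)\|_1\le QD\tau w_0\le w_0/2.$$
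Thus $\langle\mathbf s,\mathbf h\rangle\ge Kw_0/2$.

Fewer than $tK/\lceil t/K\rceil\le k$ indices $j$ have a misclassified guard. Some correctly classified guard therefore has $\langle\mathbf r_j,\mathbf h\rangle\ge\|\mathbf h\|/2$, which gives $\|\mathbf h\|<2Qw_0$. The two bounds together show that the block is exposed. ∎

### A.3 Proof of Lemma 6.3

Let $\mathbf e\in V$ be the uniform probability vector on $T$. Then $\mathbf p$ exists and $\mathbf e-\mathbf p\in V_0$. Minimality gives $\mathbf p\perp V_0$, so
$$\|\mathbf p\|^2+\|\mathbf e-\mathbf p\|^2=\|\mathbf e\|^2\le1.$$
In particular, Step 1 does not stop.

Fix a block and put $G'=G-(\mathbf e-\mathbf p)\mathbf s^\top$. The entries of this shift lie in $q^{-1}\mathbb Z$, and
$$KY=\mathbf e\mathbf s^\top+PG'.$$
Construct $S'$ like $S$, but with $PG'/K$ in place of $Y$ in this block. Only shares indexed by $T$ change, so $S$ and $S'$ differ in at most $2Qt$ records. Moreover, $S'$ depends on $(\mathbf s,G)$ only through $G'$.

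First consider a reference law under which $G'$ is a centered discrete Gaussian matrix with parameter $8Q$, independent of $\mathbf s$. The output on $S'$ is then independent of $\mathbf s$. By Hoeffding's inequality, it exposes the block with probability at most $e^{-K^2/(32Q^2)}=e^{-8\lambda}$.

By (2), the density of the true law of $(\mathbf s,G')$ with respect to the reference law has second moment
$$\exp\Big(\frac{k\|\mathbf e-\mathbf p\|^2}{64Q^2}\Big)\le e^{4\lambda}.$$
By Cauchy–Schwarz, the output on $S'$ exposes the block with true probability at most $e^{-2\lambda}$.

Now condition on the randomness of the construction, apply the privacy hypothesis to $S$ and $S'$, and average. The output on $S$ exposes the block with probability at most $e^{-\lambda}+0.01\le0.02$.

For the population statement, sample from $S$ and $S'$ using the same indices. The two samples differ in at most $2Qt$ records in expectation. They differ in more than $Q^2t$ records with probability at most $2/Q\le0.01$, which gives the bound $0.03$. ∎

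## B Proof of Lemma 5.1

We encode $\psi$ by linear tests on one exponentially long table, and then repeatedly shorten the tables. Apart from $\psi,N,K,Q,D,V$, notation in this appendix is local. All norms are $\ell_1$ norms.

### B.1 A linear lossless condenser

We use Trevisan's strong extractor, instantiated with a linear code and weak designs.

**Fact B.1 ([Tre01, RRV02]).** *There is a constant $c_0$ such that the following holds for $0<\zeta<1/2$ and $c_0\log^2(\ell/\zeta)\le j\le\ell/4$. In time $2^{O(\log^2(\ell/\zeta))}$ one can construct a list of linear maps $\mathbb F_2^\ell\to\mathbb F_2^j$ with this property. For every set $X$ with $|X|\ge2^{4j}$, the image of the uniform law on $X$ is within total variation distance $\zeta$ of uniform, on average over the list.*

Repeated extraction gives a condenser, following the idea of [RR99].

**Lemma B.2.** *Let $\kappa\le\ell\le N+3$, and let $\eta\le1/4$ be inverse polynomial in $N$. There is $\Delta=O(\log N)$, depending only on $N$ and $\eta$, with the following property. In time $2^{O(\log^3N)}$ one can construct a list of linear maps $H:\mathbb F_2^\ell\to\mathbb F_2^{\kappa+\Delta}$ such that*
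$$\mathbb E_H|H(X)|\ge(1-\eta)|X|\qquad\text{whenever }|X|\le2^\kappa.$$

*Proof.* Put $\zeta=\eta/(3\ell)$ and start with $r=\kappa$. Call $x\in X$ *good* if its fiber in $X$, under the maps chosen so far, has size at most $2^r$. Initially every point is good.

While $j=\lfloor r/8\rfloor$ is at least $\max\{2,c_0\log^2(\ell/\zeta)\}$, append an independent map from Fact B.1 and replace $r$ by $r-j+1$. A good fiber smaller than $2^{4j}$ stays good. In a larger good fiber, the new fibers of relative size above $2^{1-j}$ hold at most a $2\zeta$ fraction of the points in expectation. So each round loses at most a $2\zeta$ fraction of $X$ in expectation.

There are $O(\log\ell)$ rounds, and never more than $\ell$. At the end $r=O(\log^2N)$. Now view $x$ as a binary polynomial of degree less than $\ell$, and append its value at a uniform point of $\mathbb F_{2^u}$, where $u=r+\lceil\log_2(\ell/\zeta)\rceil$. A good point then collides with another point with probability at most $2^r\ell/2^u\le\zeta$.

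The total loss is at most $\eta$. The output has $\kappa+O(\log N)$ bits, and the construction uses $O(\log^3N)$ random bits, which we enumerate. ∎

### B.2 Pruning sparse tables

Let $W=\mathbb F_2^\ell$. For a real table $f$ and a map $\phi$ on its domain, define $(\phi f)(y)=\sum_{\phi(x)=y}f(x)$. This operation increases neither the norm nor the number of nonzero entries. When $\phi$ is the quotient by a subspace $B$, we write $f/B$, and we write $X/B$ for the image of a set.

Put $\ell_*=\lceil\log_2(8K)\rceil+\Delta$, and suppose $1\le a\le(\ell-\ell_*)/3$. Apply Lemma B.2 with $\kappa=\lceil\log_2(8K)\rceil+2a$. Each kernel has dimension at least $a$, so we can choose an $a$-dimensional subspace inside it. This gives a list $\mathcal A$ such that
$$\mathbb E_{A\in\mathcal A}|X/A|\ge(1-\eta)|X|\qquad\text{whenever }|X|\le8K\cdot4^a.\tag{6}$$

To *prune* a table modulo a subspace, keep one entry of largest magnitude in each coset and set the others to zero. The *cost* is the norm of the removed part.

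**Lemma B.3.** *Let $\dim B\le2a$, and let $f$ be an $8K$-sparse table on $W/B$. For uniform $A\in\mathcal A$:*

1. *$\Pr[A\cap B\ne0]\le2\eta$.*
2. *Pruning $f$ modulo $A+B$ has expected cost at most $\eta\|f\|$.*
3. *$\mathbb E\|f/(A+B)\|\ge(1-2\eta)\|f\|$.*

*Proof.* For part 1, apply (6) to $X=B$. A nontrivial intersection at least halves its image.

For part 2, take $X\subseteq W/B$ with $|X|\le8K$. Its preimage in $W$ has $|X||B|$ points and meets at most $|X/(A+B)|\,|B|$ cosets of $A$. So (6) gives $\mathbb E|X/(A+B)|\ge(1-\eta)|X|$. Apply this to the level sets $X_z=\{x:|f(x)|>z\}$, noting that the cost equals
$$\int_0^\infty\big(|X_z|-|X_z/(A+B)|\big)\,dz.$$

Part 3 follows because the quotient preserves the norm of the pruned table. ∎

### B.3 Gluing consistent tables

**Lemma B.4.** *Let $\mathcal C\supseteq\mathcal A$ be a family of $a$-dimensional subspaces, and let $\theta\ge\eta$. For each $C\in\mathcal C$, let $f_C$ be a $K$-sparse table on $W/C$ with norm at most $1$. Suppose that*
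$$\|f_A/(A+C)-f_C/(A+C)\|\le\theta\qquad\text{for all }A\in\mathcal A,\ C\in\mathcal C.\tag{7}$$
*Then some $K$-sparse table $f$ on $W$ has $\|f/C-f_C\|=O(\theta)$ for every $C\in\mathcal C$. The implied constant is absolute.*

*Proof.* Draw $A,B,C$ independently from $\mathcal A$.

**Step 1: lifting two tables.** Prune $f_A$ and $f_B$ modulo $A+B$ to obtain $f_A'$ and $f_B'$. Within each coset of $A+B$, the retained $A$-coset and the retained $B$-coset intersect. Choose a point of the intersection and give it the retained value of $f_A'$.

This defines a $K$-sparse table $f$ with $\|f\|\le1$ and $f/A=f_A'$. Also,
$$\|f/B-f_B'\|=\|f_A'/(A+B)-f_B'/(A+B)\|.$$
Lemma B.3 and (7) give $\mathbb E\|f/A-f_A\|\le\eta$ and $\mathbb E\|f/B-f_B\|\le\theta+3\eta$.

**Step 2: a random third table.** Let $g=f/C-f_C$. By Step 1 and (7), both $\|g/(A+C)\|$ and $\|g/(B+C)\|$ have expectation $O(\theta)$.

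Prune $f_C$ modulo $A+C$, and then modulo $A+B+C$. The expected cost is at most $2\eta$. The table $f$ has at most one nonzero entry in each coset of $A+B$ and does not depend on $C$. Pruning it modulo $A+B+C$ therefore has expected cost at most $\eta$.

Define $g'$ like $g$, using these pruned tables. Then $\mathbb E\|g-g'\|\le3\eta$, and $g'$ has at most two nonzero entries in each coset of $A+B+C$.

With probability at least $1-2\eta$ we have $B\cap(A+C)=0$, and hence $(A+C)\cap(B+C)=C$. Two distinct cosets of $C$ then remain distinct modulo $A+C$ or modulo $B+C$. Summing over the cosets of $A+B+C$ gives
$$\|g'\|\le\|g'/(A+C)\|+\|g'/(B+C)\|.$$
In the remaining event, $\|g\|\le2$. Thus $\mathbb E\|g\|=O(\theta)$. Fix $A$ and $B$, and with them $f$, so that $\mathbb E_C\|f/C-f_C\|=O(\theta)$.

**Step 3: every table.** For $C'\in\mathcal C$, the table $f/C'-f_{C'}$ is $2K$-sparse. By Lemma B.3 and (7),
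$$(1-2\eta)\|f/C'-f_{C'}\|\le\mathbb E_C\big\|f/(C+C')-f_{C'}/(C+C')\big\|\le\mathbb E_C\|f/C-f_C\|+\theta=O(\theta).\qquad∎$$

### B.4 Shortening the tables

A *system of width $\ell$* has unknown tables $f_v$ on $\mathbb F_2^\ell$ and a list of *tests*. Each test is a sum $\sum_j\pm\phi_jf_{v_j}$ of at most eight terms, with affine maps $\phi_j:\mathbb F_2^\ell\to\mathbb F_2^\ell$. The *size* of the system is its number of tables plus its number of tests.

- The system is *satisfiable* if all tests vanish for some assignment in which each table is the indicator of one point.
- It is *$\alpha$-sound* if, for every assignment of $K$-sparse tables, some test has norm at least $\alpha\max_v\|f_v\|$.

**Lemma B.5.** *A system of width $\ell$ can be converted into one of width $\ell-a$, multiplying its size by $O(|\mathcal A|^2)$ and preserving satisfiability. For an absolute constant $c_2$, if the old system is $\alpha$-sound with $c_2\eta\le\alpha\le1$, then the new system is $(\alpha/c_2)$-sound.*

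*Proof.* Replace each $f_v$ by tables $f_{v,C}$ on $W/C\cong\mathbb F_2^{\ell-a}$. Here $C$ ranges over a family $\mathcal C_v$, initially equal to $\mathcal A$.

Consider an old test and a subspace $A\in\mathcal A$. The linear part of the map $x\mapsto\phi_j(x)+A$ has a kernel of dimension at least $a$. Choose an $a$-dimensional subspace $C_j$ of that kernel and add it to $\mathcal C_{v_j}$. The map then induces an affine map $\bar\phi_j:W/C_j\to W/A$. Include the new test $\sum_j\pm\bar\phi_jf_{v_j,C_j}$.

After doing this for all old tests and all $A$, include the consistency tests
$$f_{v,A}/(A+C)-f_{v,C}/(A+C)\qquad(A\in\mathcal A,\ C\in\mathcal C_v),$$
embedding $W/(A+C)$ in $\mathbb F_2^{\ell-a}$. The size bound is immediate. Setting $f_{v,C}=f_v/C$ shows that satisfiability is preserved.

For soundness, suppose that $K$-sparse new tables have maximum norm $1$, and that every new test has norm at most $\theta=\alpha/c_2$. Lemma B.4 gives $K$-sparse tables $f_v$ with $\|f_v/C-f_{v,C}\|=O(\theta)$ for all $v$ and $C\in\mathcal C_v$. In particular, $\max_v\|f_v\|\ge1-O(\theta)$.

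Let $g$ be the value of an old test on these tables. It is $8K$-sparse, and each $g/A$ is within $O(\theta)$ of the value of a new test. Lemma B.3 with $B=0$ gives $\|g\|=O(\theta)$. For large $c_2$, this contradicts $\alpha$-soundness. ∎

### B.5 Completing the proof

Start with one table $f$, indexed by $(x,z)\in\mathbb F_2^N\times\mathbb F_2^3$. Let $\pi(x,z)=(x,0)$, and include the test $f-\pi f$.

For each clause, let $l_1,l_2,l_3$ be the affine functions of $x$ that vanish exactly when the respective literal is true. Include the test
$$\sum_{I\subseteq\{1,2,3\}}(-1)^{|I|}\phi_If,\qquad\phi_I(x,z)=\Big(x,\ \big(l_i(x)\,\mathbf 1[i\in I]\big)_{i\le3}\Big).$$
If $x$ satisfies the clause, its contributions cancel in pairs. Otherwise they land on eight distinct points and add $8|(\pi f)(x,0)|$ to the norm.

If $\psi$ is satisfiable, so is this system. If $\psi$ is unsatisfiable and all tests have norm at most $\theta$, then $\|\pi f\|\le N\theta/8$, and so $\|f\|\le N\theta$. The system is then $(1/N)$-sound.

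Apply Lemma B.5 with $a=\lfloor(\ell-\ell_*)/3\rfloor$ until $\ell\le\ell_*+2$. This takes $O(\log N)$ rounds, whatever the value of $\eta$. The soundness therefore stays above some $\alpha=N^{-O(1)}$, and we may fix $\eta=\alpha/c_2$ in advance. The final system has size $M=2^{O(\log^4N)}$, and each table has at most $KN^{O(1)}$ entries.

Let $V$ be the space of assignments on which all tests vanish. If $\psi$ is satisfiable, $V$ contains a nonzero indicator vector of weight at most $M$.

Otherwise, take $f\in V$ and a set $J$ of at most $K$ coordinates. Split $f=f_J+f_{J^c}$. Each test takes opposite values on the two parts, so its norm on $f_J$ is at most $8\|f_{J^c}\|$. The tables of $f_J$ are $K$-sparse, and soundness gives
$$\|f_J\|\le(8M/\alpha)\,\|f_{J^c}\|.$$
For large $c_1$, this proves (3), together with $M\le Q$ and $D\le QK$. ∎

## C Proof of Theorem 4.2

**Upper bound.** As in [NUZ20], we use the exponential mechanism [MT07]. Sample $\mathbf w$ with density proportional to $\exp(-\varepsilon\cdot\mathrm{mistakes}(\mathbf w)/2)$ with respect to $\mathcal N(0,\mathbf I)$. This is $(\varepsilon,0)$-DP.

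Let $\mathbf w^*$ be a unit vector with margin $\gamma$, and put $b=\sqrt{2\log(2n)}/\gamma$. A draw from $\mathcal N(b\mathbf w^*,\mathbf I)$ makes no mistakes with probability at least $1/2$. By Cauchy–Schwarz, a draw from $\mathcal N(0,\mathbf I)$ makes none with probability at least $e^{-b^2}/4$.

The mechanism therefore exceeds $E$ mistakes with probability at most $4e^{b^2-\varepsilon E/2}$. This gives mistake bound $O(\log n/(\gamma^2\varepsilon))$. For $\mu$-GDP, take $\varepsilon=\mu^2/8$.

**Lower bound.** First let $\varepsilon\ge1$ and $\delta\le0.1$. Let $k$ be the least perfect square that is at least $32(\varepsilon+3)$, and use $m=\lfloor1/(8k\gamma^2)\rfloor$ blocks. Each block has coordinates $(w_0,\mathbf h)$, an independent uniform secret $\mathbf s\in\{\pm1\}^k$, and the positively labeled points
$$\frac12\Big(\frac{2w_0}{\sqrt k}\pm h_j\Big)\quad(j\in[k]),\qquad\frac12\Big(\frac{\langle\mathbf s,\mathbf h\rangle}{\sqrt k}-\frac{w_0}2\Big).$$
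Pad to size $n$ with copies of a point of the first kind. Taking $(1,\mathbf s/\sqrt k)$ in every block gives margin at least $1/\sqrt{8km}\ge\gamma$.

A block with no mistakes has $\|\mathbf h\|<2w_0$, and hence $\langle\mathbf s,\mathbf h\rangle>\sqrt k\,\|\mathbf h\|/4$. If the single point that depends on $\mathbf s$ is replaced by $0$, this inequality has probability at most $e^{-k/32}$ by Hoeffding's inequality. By privacy, the block is free of mistakes with probability at most $e^{-3}+0.1<0.15$.

By Markov's inequality, the learner makes at most $m/2$ mistakes with probability less than $0.3$. Its mistake bound must therefore exceed $m/2=\Omega(1/(\gamma^2\varepsilon))$.

For $\varepsilon<1$, take the construction for $\varepsilon=1$ and repeat every point $\lfloor1/\varepsilon\rfloor$ times before padding. Group privacy protects the copies of each point with parameters $(1,0.1)$, so the same argument applies. Finally, $\mu$-GDP with $\mu\ge1$ implies $(3\mu^2,0.1)$-DP, which gives the Gaussian case. ∎
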